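# Relaxation in an $L^\infty$-optimization problem by finite interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subset\mathbf R^n$ be bounded and open, and let $H$ be continuous, positively homogeneous of degree one and positive away from the origin, with convex envelope $\widehat H$. Ishii and Loreti proved that the viscosity solution $d$ of $\widehat H(Du)=1$ in $\Omega$, $u=0$ on $\partial\Omega$, is the pointwise supremum of the Lipschitz functions which vanish on $\partial\Omega$ and satisfy $H(Du)\le1$ almost everywhere. They also proved that the supremum of $\int_\Omega fu\,dx$ over these functions is $\int_\Omega fd\,dx$ for every positive $f\in C(\overline\Omega)$. We give a short proof of both assertions from the definition of viscosity solution. The non-convexity of $H$ is handled by interpolating $d$ on a finite set with a min–max of affine functions. No comparison theorem or representation formula is used, and the uniqueness of $d$ is a by-product.

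## 1. Introduction

This note concerns the maximization of

$$\int_\Omega f(x)u(x)\,dx \tag{1.1}$$

among the functions $u\in W^{1,\infty}(\Omega)\cap C(\overline\Omega)$ such that

$$H(Du(x))\le1\quad\text{a.e. in }\Omega,\qquad u=0\quad\text{on }\partial\Omega. \tag{1.2}$$

Throughout, $\Omega$ is a non-empty bounded open subset of $\mathbf R^n$ and $f\in C(\overline\Omega)$ is positive. The function $H\in C(\mathbf R^n)$ is positively homogeneous of degree one, and $H(\xi)>0$ for $\xi\neq0$. We assume no regularity of $\partial\Omega$ and no convexity or symmetry of $H$.

Ishii and Loreti [9, Theorem 2.2] showed that this problem is governed by the convex envelope $\widehat H$ of $H$. Namely, the pointwise supremum of the solutions of (1.2) is the viscosity solution $d$ of

$$\widehat H(Du(x))=1\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega, \tag{1.3}$$

and the supremum of (1.1) is $\int_\Omega fd\,dx$. They extended this relaxation to a wide class of Hamilton–Jacobi equations in [10]. Related results for inclusions $Du\in K$ have been obtained by pyramid constructions and by the Baire category method; see [3, 4, 6, 7].

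The proof in [9] starts from the comparison theorem for (1.3) and from a formula for $d$ in terms of the support function $L$ of $K=\{H\le1\}$. That formula is established by convex duality and a theorem of Barron and Jensen [2]. The central step is to show that $H(DL)=1$ wherever $L$ is differentiable. This identity is then carried over to approximations of $d$, with the help of the theorems of Rademacher, Dini and Stampacchia.

Our proof (see Theorem 2.2 below) needs none of these ingredients. It rests on the observation that the values of $d$ on a finite set $A$ cannot distinguish $K$ from its convex hull. For suitable $\xi_{ab}\in K$, the function

$$\min_{a\in A}\,\max_{b\in A}\,\big[d(a)+\xi_{ab}\cdot(x-a)\big]$$

agrees with $d$ on $A$. It is piecewise affine with slopes in $K$, so it satisfies the gradient constraint by construction.

Interpolation of this kind is not new. It is a finite form of McShane's extension [12], and it is the mechanism behind the lattice version of the Stone–Weierstrass theorem [14]; see [1, Lemma 1] for Lipschitz functions. The closest statement we know is [13, Proposition 2.2], where essentially the same min–max interpolates data that are Lipschitz for an $\ell^p$ norm. Our contribution is to apply it to a non-convex constraint, where it replaces the central argument of [9]. We keep from [9] the use of Jensen's inequality for mollified functions and the final truncation. The factor $\theta<1$ in Lemma 2.1 is the device of [8].

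Section 2 contains the whole proof. It applies to any viscosity solution of (1.3), and the Appendix verifies the classical fact that one exists. As in [9, Theorem 2.2], the boundary data are zero; other data are not treated here.

## 2. Relaxation by interpolation on a finite set

Let $\mathcal A$ be the set of functions $u\in W^{1,\infty}(\Omega)\cap C(\overline\Omega)$ satisfying (1.2), and put

$$j_\infty=\sup_{u\in\mathcal A}\int_\Omega f(x)u(x)\,dx.$$

Since $H$ is homogeneous, its convex envelope is the supremum of its linear minorants:

$$\widehat H(p)=\sup\{z\cdot p\mid z\in\mathbf R^n,\ z\cdot\xi\le H(\xi)\ \text{ for all }\xi\in\mathbf R^n\}. \tag{2.1}$$

Thus $\widehat H$ is convex and positively homogeneous, and $\widehat H\le H$. The set $K=\{\xi\mid H(\xi)\le1\}$ is a compact neighborhood of the origin. We write

$$L(z)=\max_{\xi\in K}\xi\cdot z,\qquad R=\max_{\xi\in K}|\xi|,$$

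so that $0<L(z)\le R|z|$ for $z\ne0$. Since $\xi/H(\xi)\in K$ for $\xi\neq0$, the function $\xi\mapsto\xi\cdot z/L(z)$ is a linear minorant of $H$ when $z\neq0$. Hence

$$p\cdot z\le\widehat H(p)L(z)\qquad\text{for all }p,z\in\mathbf R^n. \tag{2.2}$$

Following [5], we call $v\in C(\overline\Omega)$ a viscosity subsolution of $\widehat H(Du)=1$ in $\Omega$ if $\widehat H(D\varphi(y))\le1$ whenever $\varphi$ is $C^1$ near $y\in\Omega$ and $v-\varphi$ has a local maximum at $y$. For a supersolution we require $\widehat H(D\varphi(y))\ge1$ at local minima. A viscosity solution of (1.3) has both properties and vanishes on $\partial\Omega$.

We draw one inequality from each half of this definition. Both are of a standard type (see, e.g., [10, 11]), and we prove them in full.

**LEMMA 2.1.** *Let $v\in C(\overline\Omega)$ vanish on $\partial\Omega$.*

(a) *If $v$ is a viscosity supersolution of $\widehat H(Du)=1$ in $\Omega$, then $u\le v$ on $\overline\Omega$ for every $u\in\mathcal A$.*

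(b) *If $v$ is a non-negative viscosity subsolution of the same equation, then*

$$v(b)-v(a)\le L(b-a)\qquad\text{for all }a,b\in\overline\Omega. \tag{2.3}$$

*Proof.* (a) If $u>v$ somewhere, then $m:=\max_{\overline\Omega}(\theta u-v)>0$ for some $\theta\in(0,1)$. The open set $G=\{\theta u-v>m/2\}$ has its closure in $\Omega$, and $\theta u-v=m/2$ on $\partial G$. Take a standard mollification $u_\delta=\rho_\delta*u$, with $\delta$ so small that $u_\delta$ is defined near $\overline G$ and $|u_\delta-u|<m/4$ on $\overline G$. Then $v-\theta u_\delta$ attains its minimum over $\overline G$ at a point $y\in G$. The supersolution property and Jensen's inequality give

$$1\le\widehat H(\theta Du_\delta(y))\le\theta\,\big(\rho_\delta*\widehat H(Du)\big)(y)\le\theta,$$

a contradiction.

(b) Put $z=b-a$. Since $L\ge0$, it suffices to show that $c\le L(z)$ whenever $0<c<v(b)-v(a)$. For $k>0$ consider

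$$\Phi_k(x,t)=v(x)-ct-k|x-a-tz|^2\qquad\text{on }\overline\Omega\times[0,1].$$

We have $\Phi_k(b,1)=v(b)-c>v(a)$, whereas $\max_x\Phi_k(x,0)\to v(a)$ as $k\to\infty$ by the continuity of $v$. For large $k$, a maximum point $(y,s)$ of $\Phi_k$ therefore has $s>0$. Moreover $v(y)\ge\Phi_k(y,s)>v(a)\ge0$, so $y\in\Omega$.

Set $p=2k(y-a-sz)$. Maximality in $x$ gives $\widehat H(p)\le1$, and maximality in $t$ gives $0\le\partial_t\Phi_k(y,s)=p\cdot z-c$. By (2.2), $c\le p\cdot z\le L(z)$. $\square$

We can now state and prove the theorem of Ishii and Loreti.

**THEOREM 2.2.** *Let $\Omega$, $f$ and $H$ be as in Section 1, and let $d\in C(\overline\Omega)$ be a viscosity solution of (1.3). Then*

$$d(x)=\sup\{u(x)\mid u\in\mathcal A\}\quad\text{for all }x\in\overline\Omega,\qquad\text{and}\qquad j_\infty=\int_\Omega f(x)d(x)\,dx. \tag{2.4}$$

*In particular, the viscosity solution of (1.3) is unique. Moreover, $d$ is a uniform limit of piecewise affine members of $\mathcal A$ with compact support in $\Omega$.*

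*Proof.* By Lemma 2.1 (a), every $u\in\mathcal A$ satisfies $u\le d$. Taking $u=0$ shows that $d\ge0$, so (2.3) holds for $v=d$. In particular, $d$ is $R$-Lipschitz on $\overline\Omega$.

Fix $\varepsilon>0$, and choose a finite set $A\subset\overline\Omega$ such that every point of $\overline\Omega$ is at distance less than $\varepsilon/(2R)$ from $A$. For $a,b\in A$ choose $\xi_{ab}\in K$ with $\xi_{ab}\cdot(b-a)=L(b-a)$, and define

$$w(x)=\min_{a\in A}\,\max_{b\in A}\,\big[d(a)+\xi_{ab}\cdot(x-a)\big].$$

Let $x\in A$. The choice $a=x$ gives $w(x)\le d(x)$. The choice $b=x$, together with (2.3), gives

$$w(x)\ge\min_{a\in A}\big[d(a)+L(x-a)\big]\ge d(x).$$

Thus $w=d$ on $A$. Both functions are $R$-Lipschitz, so $|w-d|<\varepsilon$ on $\overline\Omega$.

Now set $u=\max\{w-\varepsilon,0\}$ on $\overline\Omega$. This function is Lipschitz and satisfies $u\ge d-2\varepsilon$. It vanishes near $\partial\Omega$, because $w<\varepsilon$ on $\partial\Omega$. It is formed by maxima and minima from finitely many affine functions, all with gradients in $K$ (recall that $0\in K$). Away from the finitely many hyperplanes on which two distinct such functions agree, their order is locally constant, so $u$ locally coincides with one of them. Hence $Du\in K$ a.e., and $u\in\mathcal A$.

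We have shown that every member of $\mathcal A$ lies below $d$, and that one of them lies above $d-2\varepsilon$. Since $f>0$ and $\varepsilon$ is arbitrary, this proves (2.4) and the last assertion. The supremum in (2.4) does not involve $d$, which gives uniqueness. $\square$

The criterion for the existence of a maximizer [9, Corollary 2.3] follows at once.

**COROLLARY 2.3.** *In the setting of Theorem 2.2, the supremum $j_\infty$ is attained if and only if $H(Dd)\le1$ a.e. in $\Omega$. In that case $d$ is the only maximizer.*

*Proof.* If $u\in\mathcal A$, then $f(d-u)$ is continuous and non-negative, and its integral is $j_\infty-\int_\Omega fu\,dx$. So $u$ is a maximizer exactly when $u=d$. Being Lipschitz and zero on $\partial\Omega$, the function $d$ belongs to $\mathcal A$ exactly when $H(Dd)\le1$ a.e. $\square$

## Appendix

The following classical fact (see [11]) was not used above. We include it to show that the solution in Theorem 2.2 always exists.

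**LEMMA A.** *The function $d(x)=\min_{y\in\partial\Omega}L(x-y)$ is a viscosity solution of (1.3).*

*Proof.* Clearly $d=0$ on $\partial\Omega$. Since $L$ is subadditive, $d(x)-d(x')\le L(x-x')$ for all $x,x'$, and so $d$ is continuous. Let $\varphi$ be $C^1$ near $x\in\Omega$, and put $p=D\varphi(x)$.

Suppose that $d-\varphi$ has a local maximum at $x$. For any $z\in\mathbf R^n$ and small $t>0$,

$$\varphi(x)-\varphi(x-tz)\le d(x)-d(x-tz)\le tL(z),$$

whence $p\cdot z\le L(z)$. Every $z$ admitted in (2.1) has $L(z)\le1$, so $\widehat H(p)\le1$.

Suppose that $d-\varphi$ has a local minimum at $x$. Choose $y\in\partial\Omega$ with $d(x)=L(x-y)$, and put $z=x-y\ne0$. For small $t>0$ we have $d(x-tz)\le(1-t)L(z)$, and hence

$$\varphi(x)-\varphi(x-tz)\ge d(x)-d(x-tz)\ge tL(z).$$

Thus $p\cdot z\ge L(z)>0$, and (2.2) gives $\widehat H(p)\ge1$. $\square$
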